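# Statistically Private Counting Sketches Need a Long Secret or More Space: A Logarithmic Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Song and Thakurta showed that the Flajolet-Martin sketch can be released with differential privacy if its hash function is ideal and secret. Their sketch counts distinct elements within a factor of $1\pm\gamma$, in space independent of the privacy parameter $\varepsilon$. We ask how much of this survives when the secret is short.

Consider a one-pass algorithm with a free public hash function, $k$ secret bits and $S$ exposed bits. Suppose the exposed bits at any single time are statistically $(\varepsilon,\delta)$-differentially private. For $\varepsilon\le1$ and $k+1\le c/\gamma^2$, with $c$ a small constant, we prove

$$S=\Omega\left(\frac1{\varepsilon^2\gamma^2}\min\left\{\ln\frac1{\gamma^2(k+1)},\ \frac1{\varepsilon^2}\right\}\right).$$

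The bound allows any additive error $A$, provided that the domain size, the permitted stream length and $1/\delta$ are at least $(A+1/\gamma)/\gamma^2$. The hard streams contain each element at most four times.

We match the bound up to a constant factor with a purely private algorithm whose additive error is $O(1/(\varepsilon^2\gamma))$. The match holds when $k$ is at least logarithmic in $1/(\varepsilon\gamma)$, $\varepsilon^2\ln(1/(\gamma^2k))\le1$, and streams have length at most $e^{1/\gamma^2}$.

## 1 Introduction

The number of distinct elements in a stream over a domain $[u]$ can be estimated within a factor of $1\pm\gamma$ using $O(1/\gamma^2+\ln u)$ bits [17]. The sketches that do this are often stored and shared. An observer who knows the hash function can use them to test whether an individual was present [6].

There are two established remedies. The first is to hide the hash function. Smith, Song and Thakurta [22] proved that, with phantom elements and a floor on each register, the Flajolet-Martin (FM) sketch [14] then becomes differentially private at no cost in space. The second is to publish the hash function and randomize the bits of the sketch [11, 21, 16]. The space bounds for sketches of this kind carry a factor of $1/\varepsilon^2$.

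The first remedy assumes an ideal hash function, whose description is not counted. Smith et al. replace it by a pseudorandom function with a short key. That makes the registers computationally private, and it can make the final estimate statistically private. The natural improvement would be a sketch that is as small as theirs, has a short key, and is statistically private as a whole.

In this paper we rule out that improvement for small $\varepsilon$, whatever the design of the sketch. We also determine, over a wide range of parameters, how much space a secret of a given length saves.

**Problem definition:** A stream $D$ has at most $T$ symbols from $[u]\cup\{\perp\}$, where the blank $\perp$ marks a step with no arrival. We write $\mathbb F_0(D)$ for the number of distinct non-blank symbols.

A *$(k,S)$-sketch* is a one-pass algorithm that holds $k$ *secret* bits and $S$ *exposed* bits between steps. It may initialize both memories at random, rewrite both, and use both for its estimate. It has free access to a clock, to a public random object $H$ independent of the stream (such as an ideal hash function), and to fresh coins, which are forgotten unless stored. It has *error $(\gamma,A)$*, for $\gamma\in(0,1)$, if on every stream, with probability at least $2/3$, its estimate lies in

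$$\left[\frac{\mathbb F_0(D)}{1+\gamma}-A,\ (1+\gamma)\mathbb F_0(D)+A\right].$$

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$ [10].

**Definition 1.1** (after pan-privacy [11])**.** *A sketch is $(\varepsilon,\delta)$-**private** if, for every $t$, the distributions of $(H,\text{ exposed memory after step }t)$ are $(\varepsilon,\delta)$-close on any two streams that differ by blanking one position.*

*It is **strongly $\varepsilon$-private** if, for every $t$ and every fixed $H$, the distributions of $(\text{exposed memory after step }t,\text{ final estimate})$ are $(\varepsilon,0)$-close on any two streams that become equal when all occurrences of one element are blanked.*

Our lower bounds assume only the first property, and our algorithm has the second. One can also read $k$ as the length of a read-only key. Since the observer looks once, a sketch can use the key as a one-time pad and keep its secret memory, encrypted, in $k$ more exposed bits.

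**Our Contributions:** Let $\varepsilon\le1$ and $k+1\le c/\gamma^2$, and let $u$, $T$ and $1/\delta$ be at least $(A+1/\gamma)/\gamma^2$. In Section 2 we prove the lower bound stated in the abstract (Theorem 2.4). In Section 3 we give an algorithm (Algorithms 1 and 2). Table 1 compares them with earlier work.

Suppose also that $\ln T\le1/\gamma^2$, that $k\ge C\ln(1/(\varepsilon\gamma))$ and $A\ge C/(\varepsilon^2\gamma)$ for a large constant $C$, and that $\varepsilon^2\ln(1/(\gamma^2k))\le1$. Then the two bounds meet (Corollary 3.4):

> *with $k$ secret bits, the optimal number of exposed bits is* $\displaystyle\Theta\left(\frac1{\varepsilon^2\gamma^2}\ln\frac1{\gamma^2k}\right)$.

Under these conditions a secret of $\gamma^{-1.99}$ bits is worth no more, up to constant factors, than one of logarithmic length. The restriction on $k$ is necessary, since $O(1/\gamma^2+\ln u)$ secret bits can hold an entire non-private sketch [17].

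Table 1: Private sketches with multiplicative error $\gamma$. (†) With failure probability $1/u$. (‡) For $\ln T\le1/\gamma^2$ and $C\ln(1/(\varepsilon\gamma))\le k\le c/\gamma^2$. (∗) For $u,T,1/\delta\ge(A+1/\gamma)/\gamma^2$; the additive bound also needs $\varepsilon\le c$.

| Result | Privacy | Secret bits | Exposed bits | Additive error |
|---|---|---|---|---|
| [22] | $(\varepsilon,\delta)$ | ideal hash function | $O\left(\frac{\ln(\ln(u)/\gamma)}{\gamma^2}\right)$ | $O\left(\frac{\sqrt{\ln(1/\delta)}}{\varepsilon}\right)$ |
| [21]† | $\varepsilon$ | $0$ | $O\left(\frac{\ln^2u}{\varepsilon^2\gamma^2}\right)$ | $O\left(\frac{\ln u}{\varepsilon^2\gamma^2}\right)$ |
| Section 3‡ | $\varepsilon$ | $k$ | $O\left(\frac1{\varepsilon^2\gamma^2}\ln\frac1{\gamma^2k}\right)$ | $O\left(\frac1{\varepsilon^2\gamma}\right)$ |
| Theorem 2.4∗ | $(\varepsilon,\delta)$ | $k\le c/\gamma^2-1$ | $\Omega\left(\frac1{\varepsilon^2\gamma^2}\min\left\{\ln\frac1{\gamma^2(k+1)},\frac1{\varepsilon^2}\right\}\right)$ | $\Omega\left(\frac1{\varepsilon^2\gamma}\right)$ |

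The factor $1/\varepsilon^2$ already appears when each element occurs at most three times, and it can be avoided when each occurs at most twice. Under the same conditions on the parameters, it appears for every frequency moment except the first and second (Section 2.3).

The lower bound compares two snapshots of the memory. Privacy keeps the exposed evidence about each early element weak. To account for repetitions of those elements, the sketch must therefore react to about $1/(\varepsilon\gamma)^2$ bits of later input. These bits can be learned from an early and a late snapshot together, but mostly not from the late snapshot alone. This is possible only if the sketch has forgotten a comparable amount of its early state. We force that loss each time the count doubles, until the early elements are rare enough to be handled in secret memory. The early state must be large enough to cover all the losses.

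**Limitations:** When $\varepsilon^2\ln(1/(\gamma^2k))>1$, our bounds differ by that factor, and we leave the gap open. The lower bound does not apply to algorithms that protect only their final answer. The algorithm assumes an ideal public hash function. We have not optimized constants. Appendix A discusses related work and the origin of the tools we use.

## 2 Lower Bounds for Counting with a Short Secret

Fix an $(\varepsilon,\delta)$-private $(k,S)$-sketch with $0<\varepsilon\le1$, and let $s=S+k$. A *state* consists of both memories. Information is measured in nats, and every mutual information is conditioned on $H$.

Section 2.1 bounds what one state reveals about individual arrivals. Section 2.2 proves the main theorem, and Section 2.3 gives consequences.

### 2.1 What a Single State Reveals

The *segment* of a vector $X\in\{0,1\}^U$, for $U\subseteq[u]$, has one position for each $i\in U$. That position holds $i$ if $X_i=1$ and $\perp$ otherwise.

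The *bias* of a bit $b$ is $\mathbf E(-1)^b$. A bit of bias $\beta$ has divergence between $\beta^2/2$ and $\beta^2$ from a fair bit. Let $Z$ be a random bit vector and $M$ a random variable. If $\mathcal F_i$ determines $(H,M,Z_{<i})$, then the chain rule and convexity give

$$\mathrm{KL}\big((H,M,Z)\,\big\|\,(H,M)\otimes\mathrm{Uniform}\big)\le\sum_i\mathbf E\Big[\mathbf E[(-1)^{Z_i}\mid\mathcal F_i]^2\Big].\tag{1}$$

If $Z$ is uniform and independent of $H$, the left side equals $I(Z;M)$, and the chain rule also gives

$$\sum_i\mathbf E\Big[\mathbf E[(-1)^{Z_i}\mid H,M,Z_{<i}]^2\Big]\le2I(Z;M).\tag{2}$$

**Lemma 2.1.** *Let $X$ consist of $n\le1/\delta$ independent $\mathrm{Bernoulli}(p)$ bits, where $p\le1/2$. Let $M$ be the state after a random prefix that contains the segment of $X$ and is otherwise independent of $X$. Define*

$$\alpha_i=\mathbf{Pr}[X_i=1\mid H,M,X_{<i}]-p,\qquad \xi_i=(|\alpha_i|-2\varepsilon p)_+.$$

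*Then $\sum_i\mathbf E\,\xi_i^2\le k+2$.*

*Proof.* Write $M=(V,K)$, with $V$ exposed and $K$ secret. Define $\tilde\alpha_i$ and $\tilde\xi_i$ in the same way, with $V$ in place of $M$.

Let $P_b$ be the distribution of $(H,V,X_{<i})$ given $X_i=b$. Averaging the privacy guarantee over the other positions shows that $P_0$ and $P_1$ are $(\varepsilon,\delta)$-close. Hence so are $P_1$ and $P=pP_1+(1-p)P_0$. For $\lambda=dP_1/dP$, this implies

$$\mathbf E_P(\lambda-e^\varepsilon)_+\le\delta,\qquad \mathbf E_P(e^{-\varepsilon}-\lambda)_+\le\delta.$$

Now $\tilde\alpha_i=p(\lambda-1)$ and $[e^{-\varepsilon},e^\varepsilon]\subseteq[1-2\varepsilon,1+2\varepsilon]$. So $\mathbf E\,\tilde\xi_i\le2p\delta\le\delta$. Since $\tilde\xi_i\le1$, also $\mathbf E\,\tilde\xi_i^2\le\delta$.

By Pinsker's inequality and the chain rule,

$$2\sum_i\mathbf E(\alpha_i-\tilde\alpha_i)^2\le\sum_iI(X_i;K\mid V,X_{<i})=I(X;K\mid V)\le k.$$

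Finally, $\xi_i\le|\alpha_i-\tilde\alpha_i|+\tilde\xi_i$, so $\sum_i\mathbf E\,\xi_i^2\le k+2\delta n\le k+2$. $\square$

### 2.2 What Two States Must Reveal

Suppose the sketch has error $(\gamma,A)$. Set

$$N=\frac{A+1/\gamma}{\gamma^2},\qquad n_0=\lceil\gamma N\rceil,\qquad\rho=400\gamma,\qquad I_0=\frac1{768\,\rho^2\varepsilon^2}.$$

Assume $u,T\ge N$ and $\delta\le1/N$. Let $d\in\{1,2\}$, and let $L\ge1$ be an integer satisfying

$$4^L\rho^2(k+2)\le10^{-5}.\tag{3}$$

In particular, $k+2\le I_0/500$. Put $p=2^{-L}$, and take disjoint sets $U_1,\dots,U_L\subseteq[u]$ of sizes $n_\ell=2^\ell n_0$.

**The hard stream:** All the following vectors are independent.

1. For $\ell=1,\dots,L$, feed the segment of a vector $X^\ell\in\{0,1\}^{U_\ell}$ of independent $\mathrm{Bernoulli}(p)$ bits. Let $M_0$ be the state after all these segments.
2. For $\ell=1,\dots,L$, run *epoch $\ell$*: feed the segments of $d$ uniform vectors in $\{0,1\}^{U_\ell}$. Let $W^\ell$ be the coordinatewise XOR of these $d$ vectors, and let $M_\ell$ be the state after the epoch.

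We will interrupt the stream after an epoch and append one more segment. Each element then occurs at most $d+2$ times. The length is at most $7n_L$, which is at most $N$ by (3). So the streams fit the domain and the length bound, and $n_\ell\le1/\delta$ for every $\ell$.

**Lemma 2.2.** *For every $\ell\in[L]$, we have $I(W^\ell;M_0,M_\ell)\ge I_0$.*

*Proof.* Write $X=X^\ell$, $W=W^\ell$ and $n=n_\ell$. After epoch $\ell$, feed the segment of a vector $Z\in\{0,1\}^{U_\ell}$ and ask for the estimate. In the *independent experiment*, $Z$ is a fresh uniform vector. In the *correlated experiment*, each $Z_i$ is drawn with fresh coins and has bias

$$\rho\cdot\frac{X_i-p}{p(1-p)}\cdot(-1)^{W_i}.$$

This has absolute value at most $\rho/p$, which is at most $1$ by (3).

We first show that the estimate distinguishes the experiments. An element of $U_\ell$ is absent with probability $(1-p)2^{-d-1}$ in the first experiment, and with probability $(1-p-\rho)2^{-d-1}$ in the second. So the two means of $\mathbb F_0$ differ by at least $\rho n/8=50\gamma n$.

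In either experiment $\mathbb F_0$ is a sum of independent indicators. The sets $U_1,\dots,U_\ell$ contribute at most $2n$ to its mean, and the remaining sets contribute at most $2pn_L\le n$. Its mean and variance are therefore at most $3n$. Since $\gamma^2n\ge1$, Chebyshev's inequality puts $\mathbb F_0$ within $18\gamma n$ of its mean with probability at least $0.99$. In that case $\gamma\mathbb F_0+A\le5\gamma n$.

So the estimate is within $23\gamma n$ of the mean with probability at least $2/3-0.01$. Its distributions in the two experiments thus have total variation distance at least $0.3$. By data processing and Pinsker's inequality, the correlated experiment satisfies

$$\mathrm{KL}\big((H,M_\ell,Z)\,\big\|\,(H,M_\ell)\otimes\mathrm{Uniform}\big)\ge\frac16.\tag{4}$$

We now bound this divergence from above. Take $\alpha_i$ and $\xi_i$ from Lemma 2.1, applied to $X$ and $M_0$. Let

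$$\beta_i=\mathbf E[(-1)^{W_i}\mid H,M_0,M_\ell,W_{<i}],\qquad \mathcal F_i=(H,M_0,M_\ell,X_{<i},W_{<i},Z_{<i}).$$

Given $(H,M_0)$, the vector $X$ is independent of $(W,M_\ell)$. Also, $Z_{<i}$ is generated from $(X_{<i},W_{<i})$ and fresh coins. Hence, given $\mathcal F_i$, the bits $X_i$ and $W_i$ are independent, and $Z_i$ has bias $\rho\alpha_i\beta_i/(p(1-p))$.

We have $\alpha_i^2\le8\varepsilon^2p^2+2\xi_i^2$ and $\beta_i^2\le1$. Combining (4), (1), (2) and Lemma 2.1,

$$\frac16\le\frac{4\rho^2}{p^2}\sum_i\mathbf E\,\alpha_i^2\beta_i^2\le64\rho^2\varepsilon^2\,I(W;M_0,M_\ell)+\frac{8\rho^2(k+2)}{p^2}.$$

The last term is at most $1/12$ by (3), and the lemma follows. $\square$

When an epoch has two segments, the later state alone reveals little about their XOR.

**Lemma 2.3.** *If $d=2$, then $I(W^\ell;M_\ell)\le16\varepsilon^2s+8(k+2)$ for every $\ell\in[L]$.*

*Proof.* Let $Y$ and $Y'$ be the two vectors of epoch $\ell$, and let $M$ be the state between their segments. Take $\alpha_i$ and $\xi_i$ from Lemma 2.1, applied to $Y$ and $M$ with parameter $1/2$. Let

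$$\beta_i=\mathbf E[(-1)^{Y'_i}\mid H,M,M_\ell,Y'_{<i}].$$

Since $Y'$ is independent of $(H,M)$, inequality (2) gives $\sum_i\mathbf E\,\beta_i^2\le2I(Y';M_\ell\mid M)\le2s$.

Given $(H,M)$, the vector $Y$ is independent of $(Y',M_\ell)$. So, given $(H,M,M_\ell,Y_{<i},Y'_{<i})$, the bit $W^\ell_i=Y_i\oplus Y'_i$ has bias $-2\alpha_i\beta_i$. By (1),

$$I(W^\ell;M_\ell)\le\sum_i\mathbf E\,4\alpha_i^2\beta_i^2\le\sum_i\mathbf E\big[8\varepsilon^2\beta_i^2+8\xi_i^2\big]\le16\varepsilon^2s+8(k+2).\qquad\square$$

**Theorem 2.4** (Lower bound)**.** *There is a constant $c>0$ with the following property. Let $0<\varepsilon\le1$ and $k+1\le c/\gamma^2$. Let $u,T\ge N$ and $\delta\le1/N$, where $N=(A+1/\gamma)/\gamma^2$. Consider an $(\varepsilon,\delta)$-private $(k,S)$-sketch.*

*(a) If it has error $(\gamma,A)$ on streams containing each element at most three times, then $S\ge c/(\varepsilon^2\gamma^2)$. If moreover $\varepsilon\le c$, then $A\ge c/(\varepsilon^2\gamma)$.*

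*(b) If it has error $(\gamma,A)$ on streams containing each element at most four times, then*

$$S\ge\frac c{\varepsilon^2\gamma^2}\min\left\{\ln\frac1{\gamma^2(k+1)},\ \frac1{\varepsilon^2}\right\}.$$

*Proof.* (a) Take $d=L=1$, which satisfies (3) when $c$ is small. Since $W^1$ is independent of $(H,M_0)$, Lemma 2.2 gives

$$I_0\le I(W^1;M_1\mid M_0)\le\min\{s,2n_0\}.$$

As $k\le I_0/500$, we get $S\ge I_0/2$. As $n_0\le A/\gamma+2/\gamma^2$, we get $A\ge\gamma I_0/2-2/\gamma$. Both claims follow for small enough $c$.

(b) Take $d=2$ and the largest $L$ satisfying (3). When $c$ is small, $L\ge1$ and $L=\Omega(\ln(1/(\gamma^2(k+1))))$.

Given $(H,M_{\ell-1})$, the pair $(W^\ell,M_\ell)$ is independent of $M_0$. Therefore

$$I(W^\ell;M_0\mid M_\ell)=I(M_0;W^\ell,M_\ell)-I(M_0;M_\ell)\le I(M_0;M_{\ell-1})-I(M_0;M_\ell).$$

The left side equals $I(W^\ell;M_0,M_\ell)-I(W^\ell;M_\ell)$. Apply Lemmas 2.2 and 2.3, and use $8(k+2)\le I_0/2$. This gives

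$$I(M_0;M_{\ell-1})-I(M_0;M_\ell)\ge\frac{I_0}2-16\varepsilon^2s.$$

Summed over $\ell$, the left side telescopes to at most $I(M_0;M_0)\le s$. Hence

$$s\ge\frac{I_0/2}{1/L+16\varepsilon^2}\ge\frac{I_0}{34}\min\{L,\varepsilon^{-2}\}.$$

Subtracting $k\le I_0/500$ leaves $S\ge(I_0/40)\min\{L,\varepsilon^{-2}\}$. $\square$

### 2.3 Short Hash Seeds and Other Moments

**The FM sketch with a short seed:** The phantom maxima and the floor in [22] can be written into the registers at initialization. Suppose the hash functions are generated from a secret $k$-bit seed, and let the algorithm skip blanks. It is then a $(k,S)$-sketch whose exposed memory is the registers. Privacy of the released registers on all streams implies the first property in Definition 1.1.

Theorem 2.4 therefore applies to every way of expanding the seed, even one that uses a public random oracle. Under its conditions on $\varepsilon,u,T$ and $\delta$, either $o(1/(\varepsilon^2\gamma^2))$ space or $o(1/(\varepsilon^2\gamma))$ additive error forces $k+1>c/\gamma^2$. This is consistent with [22, Section 2.3], where the statistical guarantee from a short seed concerns only the final estimate.

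**Other frequency moments:** For $q>0$, let $\mathbb F_q$ be the sum of the $q$-th powers of the multiplicities.

**Corollary 2.5.** *For every fixed $q>0$ other than $1$ and $2$, Theorem 2.4(a) holds for $\mathbb F_q$, with $c$ depending on $q$.*

*Proof.* Take $d=L=1$, so that $p=1/2$. At each coordinate, the correlated experiment has density $1-2\rho(-1)^{X_i+W_i+Z_i}$ relative to the independent one. The two means of $\mathbb F_q$ therefore differ by

$$\frac{\rho n}4\,\big|3^q-3\cdot2^q+3\big|.$$

A nontrivial sum of three exponentials in $q$ has at most two real zeros. Here they are $q=1$ and $q=2$.

In both experiments $\mathbb F_q$ is a sum of $n$ independent terms in $[0,3^q]$. So the estimate is within $O_q(\gamma n)$ of the mean with probability at least $2/3-0.01$. Taking $\rho=C_q\gamma$ for a large enough $C_q$ gives (4). The rest of the proof does not refer to the statistic. $\square$

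Both exceptions are real. A noisy counter handles $\mathbb F_1$. For $\mathbb F_2$ one can add noise to a public linear sketch, as in [18]. Keep $O(1/\gamma^2)$ counters with public random signs [1], initialize them with discrete Laplace noise of scale $\Theta(1/(\varepsilon\gamma^2))$, and store them modulo a large enough $\mathrm{poly}(T/(\varepsilon\gamma))$. This sketch is $(\varepsilon,0)$-private with $k=0$. It has $S=O(\gamma^{-2}\ln(T/(\varepsilon\gamma)))$ and additive error $\mathrm{poly}(1/(\varepsilon\gamma))$.

If each element occurs at most twice, then $\mathbb F_0=(3\mathbb F_1-\mathbb F_2)/2$ and $\mathbb F_2\le4\mathbb F_0$. The same sketch then estimates $\mathbb F_0$. So "three times" cannot be lowered in the space bound of Theorem 2.4(a).

## 3 Counting Distinct Elements with a Short Secret

We now give the matching algorithm. As in the FM sketch, each element hashes to a geometrically distributed *level*, and to one of $m$ *cells* in that level. At a suitable level, the fraction of cells never hit determines the count [24]. We represent a level by a noisy bit table of the kind introduced in [11].

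Only $L$ consecutive levels have tables at any time. When the lowest table is about half hit, we discard it and open a new one above the others. That decision uses the sparse vector technique [12].

A table that opens late misses part of the stream. Call a cell *stale* if it was hit before its table opened and has not been hit since. Only an $O(2^{-L})$ fraction of cells are stale, so the stale cells in a block of $O(1/\gamma^2)$ cells can be listed cheaply. We keep these lists in secret memory and use them to correct the estimate.

Let $0<\varepsilon\le1$, let $L\ge30$ be an integer, and let $C_1$ be a large absolute constant. Set

$$\eta=\frac\varepsilon{10},\qquad r=\left\lceil\frac{C_1}\gamma\right\rceil,\qquad w=r^2,\qquad Q=\left\lceil\frac{C_1}{\eta^2}\left(1+\frac{\ln T}w\right)\right\rceil,\qquad m=Qw.$$

Then $m=\Theta((\gamma^{-2}+\ln T)/\varepsilon^2)$ and $\eta^2m\ge C_1(w+\ln T)$. Partition $[m]$ into $Q$ blocks of $w$ cells. We use the following objects.

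- The public hash function maps elements independently, with $\mathbf{Pr}[H(x)=(j,a)]=p_j:=2^{-j}/m$ for each level $j\ge1$ and cell $a\in[m]$.
- A *fresh table* $V$ consists of $m$ independent $\mathrm{Bernoulli}(1/2-\eta)$ bits. We write $|V|$ for its number of ones.
- A *fresh threshold* is $\min\{G,2m\}$, where $\mathbf{Pr}[G=y]=(1-e^{-\eta})e^{-\eta y}$ for integers $y\ge0$.
- The function $h$ is $h(y)=\exp\big(\eta\max\{-m,\min\{y,0\}\}\big)$.

---
**Algorithm 1** $\mathcal A_{\mathsf{Window}}$: Private sketch with a short secret

---
**Exposed:** an index $i$ and tables $V_i,\dots,V_{i+L-1}$.
**Secret:** a block $\Sigma$, a threshold $\theta$, and lists $B_j\subseteq\Sigma$ for $j\ge i$.

1. Set $i\leftarrow1$. Draw fresh tables $V_1,\dots,V_L$, a fresh threshold $\theta$, and a uniformly random block $\Sigma$. All lists are empty.
2. **For** each symbol $x$ of the stream:
   - (a) If $x\ne\perp$, let $(j,a)=H(x)$.
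     - If $i\le j<i+L$, replace $V_j[a]$ by a fair bit and remove $a$ from $B_j$.
     - If $j\ge i+L$, $a\in\Sigma$ and $|B_j|<\lfloor w2^{-(j-i)/2}\rfloor$, add $a$ to $B_j$.
   - (b) With probability $h\big(|V_i|-(1-\eta)m/2-\theta\big)$, *advance*: erase $V_i$ and $B_i$, open a fresh table $V_{i+L}$, draw a fresh threshold $\theta$, and set $i\leftarrow i+1$.

---
**Algorithm 2** $\mathcal A_{\mathsf{Estimate}}$: Estimator, run on the final state

---
1. Set $\hat f\leftarrow(m/2-|V_i|-\nu)/(\eta m)$, where $\nu\sim\mathrm{Laplace}(1/\eta)$.
2. Round $|B_i|/w$ at random, without bias, to an adjacent point $\hat\phi$ of the grid $\{0,1/r,\dots,1\}$. With probability $1/100$, replace $\hat\phi$ by a uniformly random grid point.
3. **Return** $\ln\big(\max\{\hat f-\hat\phi,\ e^{-12}\}\big)\big/\ln(1-p_i)$.

---

*Phase $i$* consists of the steps that begin with index $i$. We write $J$ for the final index.

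**Theorem 3.1** (Privacy guarantee)**.** *Algorithms 1 and 2 form a strongly $\varepsilon$-private sketch.*

*Proof.* Fix $H$, a time $t$, and streams $D,D'$ that differ only in occurrences of $x$. Call $(j^*,a^*)=H(x)$ the special cell. Give every cell its own coins: an initial bit, and a fair bit for each step. Fix the coins of all cells except the special one.

A *schedule* $\tau$ lists the steps at which the index advances. Let $b$ be the special bit after step $t$, omitted if its table is not open then. Let $y=|V_J|+\nu$. The exposed memory and the estimate are functions of $(\tau,b,y,\hat\phi)$, so it suffices to compare the densities of this tuple.

Fix $\tau$, and consider the run that is forced to advance according to $\tau$. In that run every non-special cell has the same trajectory on $D$ and $D'$. Let $\omega$ be the trajectory of the special bit. The density of $(\tau,b,y,\varphi)$ on $D$ is

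$$\mathbf E^\tau_D\big[\mathbf 1\{\omega_t=b\}\,g_1(\omega)\,g_2(\omega)\big]\cdot\mathbf{Pr}^\tau_D[\hat\phi=\varphi].\tag{5}$$

Here $g_1(\omega)$ is the probability that Step 2(b) produces $\tau$ from these trajectories, and $g_2(\omega)$ is the Laplace density at $y-|V_J|$. Both functions are the same for $D$ and $D'$. We bound four ratios.

*The schedule.* All thresholds of at least $2m$ give the same probabilities in Step 2(b). So we may treat $\theta$ as an untruncated geometric variable. The function $g_1$ is a product over phases, and only the factor for phase $j^*$ depends on $\omega$. That factor has the form

$$\sum_{\theta\ge0}(1-e^{-\eta})e^{-\eta\theta}\;h(y_{\mathrm{last}}-\theta)\prod_{v}\big(1-h(y_v-\theta)\big).$$

Here $y_v$ is the value of $|V_{j^*}|-(1-\eta)m/2$ at step $v$, and $v$ ranges over the steps of the phase that do not advance. The term with $y_{\mathrm{last}}$ is absent if the phase does not end in an advance.

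Replacing $\omega$ by any other trajectory $\omega'$ changes each of these values by at most one. Compare the summand $\theta$ for $\omega$ with the summand $\theta+1$ for $\omega'$. No factor $1-h$ decreases. The factor $h$ shrinks by a factor of at most $e^{2\eta}$, and the weight by $e^\eta$. So $g_1(\omega)\le e^{3\eta}g_1(\omega')$.

*The noisy count.* Since $|V_J|$ changes by at most one, $g_2(\omega)\le e^\eta g_2(\omega')$.

*The special bit.* On each stream, $\omega_t$ is either fair or $\mathrm{Bernoulli}(1/2-\eta)$. So the two probabilities of $\omega_t=b$ are within a factor of $1/(1-2\eta)\le e^{3\eta}$.

The bounds on $g_1$ and $g_2$ hold for every pair of trajectories. Hence the expectation in (5) changes by a factor of at most $e^{7\eta}$.

*The correction.* Only the list $B_{j^*}$ can differ between the forced runs, and only if $a^*\in\Sigma$. Let $B'$ be this list on either stream. Let $B$ be the list in a reference run that ignores all hits to the special cell. The reference run is the same for $D$ and $D'$. We claim that until level $j^*$ opens,

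$$B'\setminus\{a^*\}\subseteq B\qquad\text{and}\qquad|B|\le|B'|.$$

A hit to $a^*$ preserves both properties. If another cell enters $B'$, then $B$ was also below capacity, and so contains that cell afterwards. If a cell enters $B$ alone, then it was not in $B'$, so $B'$ is at capacity and $|B|\le|B'|$ still holds. This proves the claim.

Thus $B'$ is obtained from $B$ by removing at most one cell and possibly adding $a^*$. The removals after the level opens preserve this description. So the final list sizes on $D$ and $D'$ differ by at most two.

The probability of rounding to a given grid point is $r$-Lipschitz in $|B_J|/w$. Also, $a^*\in\Sigma$ with probability $1/Q$. So $\mathbf{Pr}^\tau[\hat\phi=\varphi]$ changes by at most $2r/(wQ)=2/(rQ)$. It is always at least $1/(200r)$, so it changes by a factor of at most $1+400/Q\le e^\eta$.

Altogether (5) changes by a factor of at most $e^{8\eta}\le e^\varepsilon$. $\square$

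For utility, we show that the final level is matched to the count and that its list holds exactly the stale cells of $\Sigma$. (See Appendix B for the proof.)

**Theorem 3.2** (Utility guarantee)**.** *On streams of length at most $T$, the sketch has error $(\gamma,\gamma m)$.*

**Theorem 3.3** (Space complexity)**.** *The sketch uses $O(Lm)$ exposed bits and $O(2^{-L/3}/\gamma^2+\ln m)$ secret bits.*

*Proof.* The tables take $Lm$ bits. The index is at most $T+1$, so it takes $O(m)$ bits. The block and the threshold take $O(\ln m)$ bits.

The list at level $i+g$, for $g\ge L$, has at most $w2^{-g/2}$ cells. Each of the $L$ lists at open levels has at most $w2^{-L/2}$ cells. For $0<z\le1$, a block has at most $(e/z)^{zw}$ subsets of size at most $zw$. So the logarithm of the number of possible collections of lists is

$$O\Big(L^2w2^{-L/2}+\sum_{g\ge L}g\,w2^{-g/2}\Big)=O(w2^{-L/3}).\qquad\square$$

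**Corollary 3.4** (Optimal trade-off)**.** *There are constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$, $A\ge C/(\varepsilon^2\gamma)$ and $N=(A+1/\gamma)/\gamma^2$. Suppose that $u\ge N$, $N\le T\le e^{1/\gamma^2}$, $0\le\delta\le1/N$, and*

$$C\ln\frac1{\varepsilon\gamma}\le k\le\frac c{\gamma^2}-1,\qquad\varepsilon^2\ln\frac1{\gamma^2k}\le1.$$

*Then the least $S$ for which an $(\varepsilon,\delta)$-private $(k,S)$-sketch has error $(\gamma,A)$ is*

$$\Theta\left(\frac1{\varepsilon^2\gamma^2}\ln\frac1{\gamma^2k}\right).$$

*The same holds for strongly $\varepsilon$-private sketches.*

*Proof.* The lower bound is Theorem 2.4(b). For the upper bound, note that $m=O(1/(\varepsilon^2\gamma^2))$, so $\gamma m\le A$. Take $L=\lceil3\log_2(C/(\gamma^2k))\rceil$, which is at least $30$. By Theorem 3.3, the secret memory fits in $k$ bits and $S=O(Lm)$. Theorems 3.1 and 3.2 give privacy and accuracy. $\square$

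## Broader Impact

A system that stores keyed sketches should say whether its privacy guarantee is statistical or computational, and whether it covers the stored sketch or only the reported estimate. Our results show that these choices can change the memory required. The bounds are asymptotic and concern observers with unlimited computing power. They give no efficient attack on sketches keyed by a secure pseudorandom function.

## References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[2] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[4] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson-Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

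[5] S. G. Choi, D. Dachman-Soled, M. Kulkarni, A. Yerukhimovich. Differentially-private multi-party sketching for large-scale statistics. *PoPETs*, 2020.

[6] D. Desfontaines, A. Lochbihler, D. Basin. Cardinality estimators do not preserve privacy. *PoPETs*, 2019.

[7] C. Dickens, J. Thaler, D. Ting. Order-invariant cardinality estimators are differentially private. *NeurIPS*, 2022.

[8] I. Dinur, U. Stemmer, D. P. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. *EUROCRYPT*, 2023.

[9] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

[10] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[11] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, S. Yekhanin. Pan-private streaming algorithms. *ICS*, 2010.

[12] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

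[13] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[14] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 1985.

[15] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[16] J. Hehir, D. Ting, G. Cormode. Sketch-Flip-Merge: mergeable sketches for private distinct counting. *ICML*, 2023.

[17] D. M. Kane, J. Nelson, D. P. Woodruff. An optimal algorithm for the distinct elements problem. *PODS*, 2010.

[18] K. Kenthapadi, A. Korolova, I. Mironov, N. Mishra. Privacy via the Johnson-Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 2013.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

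[20] D. Mir, S. Muthukrishnan, A. Nikolov, R. N. Wright. Pan-private algorithms via statistics on sketches. *PODS*, 2011.

[21] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. *ICDT*, 2021.

[22] A. Smith, S. Song, A. Thakurta. The Flajolet-Martin sketch itself preserves differential privacy: private counting with minimal space. *NeurIPS*, 2020.

[23] L. Wang, I. Pinelis, D. Song. Differentially private fractional frequency moments estimation with polylogarithmic space. *ICLR*, 2022.

[24] K.-Y. Whang, B. T. Vander-Zanden, H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. *ACM TODS*, 1990.

## A Other Related Work

Privacy from a sketch's own secret randomness is known for the Johnson-Lindenstrauss transform [4], for cardinality sketches [5, 22, 7], and for fractional moments [23]. Section 2.3 separates the first case from the others: for $\mathbb F_2$, the secret can be removed without a factor of $1/\varepsilon^2$ in space.

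Dwork et al. [11] introduced pan-privacy, and showed that two unannounced observations of the memory can make private density estimation impossible. Lemma 2.2 has a similar theme. In our setting privacy is required only against one observation, and the pair of states serves to measure memory.

The closest lower bounds for pan-private distinct counting concern error with unlimited space and no secret. They give additive error $\Omega(\sqrt u)$ [20] and $\Omega(\sqrt{u/\varepsilon})$ [2]. McGregor et al. [19] prove related bounds for two parties, and our additive bound at $k=0$ is in the same vein. Space lower bounds for algorithms that protect their outputs appear in [8], under cryptographic assumptions, and in [13], for repeated estimates on streams with deletions. We know of no published trade-off between secret length and sketch size for distinct counting.

Several of our tools are borrowed. The case $k=\delta=0$ of Lemma 2.1 is the observation in [19] that an input conditioned on a private view is a Santha-Vazirani source. Coordinatewise information arguments follow [3], and the divergence bound for detecting a small correlation is in the style of [15]. Noisy tables at geometric sampling rates appear in [21, 16], and storing a sketch relative to a moving base level is used in [17]. The new steps are the product-of-biases bounds in the presence of secret memory, their telescoping across epochs, and the secret correction for stale cells.

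## B Missing Proof from Section 3

### B.1 Proof of Theorem 3.2

*Proof.* Let $n=\mathbb F_0(D)$. For the analysis, let each table keep receiving updates after it is erased. Once level $j$ has opened, let $f_j$ be the current fraction of its cells not hit since it opened. The opening time of level $j$ is determined by the lower levels. It does not depend on the coins of table $j$, on the labels of the cells at level $j$, or on $\Sigma$.

**The final level matches the count.** Let $\mathcal G$ be the event that all of the following hold.

1. For every level $j\le T+1$ and every interval $E$ of the stream, the fraction of level-$j$ cells not hit during $E$ is within $1/20$ of $(1-p_j)^{\mathbb F_0(E)}$.
2. For every level $j\le T+1$ and every step after it opens, $|V_j|$ is within $\eta m/8$ of $m/2-\eta mf_j$.
3. Every threshold drawn is at most $\eta m/8$.
4. No advance occurs at a step where its probability is at most $e^{-\eta^2m/8}$.

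When balls are thrown independently, the indicators of empty bins are negatively associated, so Hoeffding's inequality applies to them [9]. Each instance of item 1 thus fails with probability at most $2e^{-m/200}$. Given $H$ and the opening time, the bits of a table at a fixed step are independent. So each instance of item 2 fails with probability at most $2e^{-\eta^2m/32}$. Each instance of items 3 and 4 fails with probability at most $e^{-\eta^2m/8}$. There are $O(T^3)$ instances and $\eta^2m\ge C_1(1+\ln T)$, so $\mathbf{Pr}[\mathcal G]\ge0.99$.

Assume $\mathcal G$. In phase $i$, the argument of $h$ lies between $\eta m(1/4-f_i)$ and $\eta m(5/8-f_i)$. So the index advances whenever $f_i\le1/4$, and never when $f_i\ge3/4$. By item 1, it advances once $2m2^i$ distinct elements have arrived since level $i$ opened. It does not advance before $m2^i/5$ have arrived.

Let $N_i$ be the number of distinct elements seen by the end of phase $i$, with $N_0=0$. Level $i$ is open throughout phase $i$. Considering the penultimate step of the phase, if there is one, gives $N_i\le N_{i-1}+2m2^i+1$. Hence

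$$N_i\le6m2^i.\tag{6}$$

If $J>1$, the advance out of phase $J-1$ shows that $n\ge m2^J/10$. So $J$ belongs to the fixed set

$$\mathcal J=\{j\ge1:\ n\le6m2^j,\text{ and either }j=1\text{ or }m2^j\le10n\},$$

which has at most seven members.

**The list is complete.** Fix $j\in\mathcal J$ and a phase $i=j-g$ with $g\ge L$. Under $\mathcal G$, inequality (6) shows that all elements seen by the end of this phase are among the first $6m2^i$ distinct elements of $D$. This is a fixed set. The expected number of its members that hash into $\Sigma$ at level $j$ is at most $6w2^{-g}$.

For $B_j$ to refuse a new cell during phase $i$, this number must exceed $w2^{-g/2}$. By Markov's inequality, that has probability at most $6\cdot2^{-g/2}$. The sum over $g\ge L\ge30$ and $j\in\mathcal J$ is less than $0.01$. Outside these events and under $\mathcal G$, the final list $B_J$ is exactly the set of stale cells in $\Sigma$.

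**The fractions are accurate.** Consider a level $j\in\mathcal J$ that opens. At the end of the stream, let $\phi_j$ be the fraction of its cells that are stale, and let $\phi_j^\Sigma$ be the fraction within $\Sigma$. Each of the following four quantities has mean square at most $1/w=1/r^2$. (We set the first three to zero if level $j$ never opens.)

- The difference $(f_j-\phi_j)-(1-p_j)^n$. Here $f_j-\phi_j$ is the fraction of cells never hit, whatever the opening time. That fraction has mean $(1-p_j)^n$ and variance at most $1/m$.
- The difference $(m/2-|V_j|)/(\eta m)-f_j$. Given $H$ and the opening time, it has mean zero and variance at most $1/(4\eta^2m)$.
- The difference $\phi_j^\Sigma-\phi_j$. Randomly permuting the cell labels at level $j$ preserves the distribution of $H$, and changes neither the opening time nor $\phi_j$. So, given these, $w\phi_j^\Sigma$ is hypergeometric with mean $w\phi_j$.
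- The noise $\nu/(\eta m)$, whose mean square is $2/(\eta^2m)^2$.

There are at most $22$ such quantities in all. With probability at least $0.99$, each has absolute value at most $100/r$. Rounding adds at most $1/r$, and the uniform replacement occurs with probability $0.01$. Hence, with probability at least $0.96$, we have $J\in\mathcal J$ and

$$\big|\hat f-\hat\phi-(1-p_J)^n\big|\le\frac{401}r.$$

**The estimate is accurate.** Since $np_J\le6$ and $p_J\le1/2$, we have $(1-p_J)^n\ge e^{-12}$. So the maximum in Algorithm 2 cannot increase the error. The logarithm is $e^{12}$-Lipschitz on $[e^{-12},\infty)$, and $|\ln(1-p_J)|\ge p_J$. The estimate therefore differs from $n$ by at most

$$\frac{401e^{12}}r\,m2^J\le\frac{401e^{12}}r\,(10n+2m)\le\frac{\gamma n}2+\gamma m,$$

provided $C_1$ is large enough. Since $1-\gamma/2\ge1/(1+\gamma)$, the sketch has error $(\gamma,\gamma m)$. $\square$
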